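# Convex Star Expansions of Hypergraph Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing on the star expansion of a hypergraph can represent every continuous diffusion operator induced by a permutation-invariant potential. We ask when the diffusion problem itself is a graph diffusion on the star expansion, with a vector-valued hub for each hyperedge and a convex potential on each spoke. This happens exactly when regrouping the nodes of several copies of a hyperedge never increases the energy. Otherwise there is a least star potential above the given one, and we determine its worst-case distortion up to constant factors. For hyperedges of size $K$ and features of dimension $F\le K$, the distortion is $\Theta\big(F\log K/\log(F\log K)\big)$ for shift-invariant seminorms, and $\Theta_p(FK^{p-1})$ for their $p$-th powers with $p>1$. Hence, for squared seminorms, no star beats the clique expansion by more than a constant factor in the worst case. We also find the exact hub dimension of every convex cardinality-based Lovász extension, and construct a star potential on four nodes that needs an infinite-dimensional hub.

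## 1 Introduction

A standard way to compute with a hypergraph is to replace it by a graph. The star expansion adds a hub for each hyperedge and joins it to the members of that hyperedge. This reduction is exact for the usual quadratic energy (Agarwal et al., 2006). With several auxiliary nodes per hyperedge, it is also exact for all submodular cut functions that depend only on cardinality (Veldt et al., 2022).

Wang et al. (2023a) used the star expansion for general permutation-invariant potentials. They observed that the gradient and proximal operators of such a potential are equivariant. They then showed that message passing through the hub represents any continuous operator of this kind. Their model, ED-HNN, thus imitates the steps of a diffusion solver, but its layers need not minimize any energy. Wang et al. (2023b) pointed this out and instead built a network from one convex energy on node and hyperedge embeddings.

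This leaves a question about the potentials themselves. *Which hypergraph diffusions are convex graph diffusions on the star expansion, if the hub may carry any number of channels?*

A small example shows an obstruction. On four nodes, let $g$ be the square of the sum of the two largest features minus the sum of the two smallest. Up to scale, this is a potential from the synthetic experiments of Wang et al. (2023a). Two copies of $(1,0,0,0)$ have total energy $2$. The same eight nodes can be regrouped as $(1,1,0,0)$ and $(0,0,0,0)$, with total energy $4$. In a star this cannot happen, because both new hyperedges may keep the old hub value.

We show that regrouping is the only obstruction (Theorem 1). Our main result measures how much it can cost, for all hyperedge sizes and feature dimensions at once (Theorem 2). We then study the size of the hub. For Lovász extensions, the sparsest known exact reduction is optimal among all convex stars (Theorem 3). In general, no finite dimension suffices (Theorem 4). This contrasts with operators on scalar features, for which Wang et al. (2023a) need only $K-1$ channels.

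## 2 Preliminaries: Hypergraph Diffusion and Convex Stars

We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. Logarithms are natural. The features on a hyperedge form a tuple $Z=(z_1,\dots,z_K)$ with $z_i\in\mathbb R^F$, also viewed as a $K\times F$ matrix.

**Definition 1 (Hypergraph Diffusion).** A *potential* is a convex, permutation-invariant function $g:(\mathbb R^F)^K\to\mathbb R$. Given a hypergraph $(\mathcal V,\mathcal E)$, node potentials $f_v$, and a potential $g$ for each hyperedge size, hypergraph diffusion is the problem
$$\min_{H}\ \sum_{v\in\mathcal V}f_v(h_v)+\sum_{e\in\mathcal E}g(H_e),\qquad H_e=(h_v)_{v\in e}.\tag{1}$$

**Definition 2 (Convex Star).** A *convex star* consists of a convex subset $S$ of a real vector space and a jointly convex function $\ell:\mathbb R^F\times S\to(-\infty,+\infty]$. Its value is
$$g_\ell(Z)=\inf_{s\in S}\ \sum_{i=1}^K\ell(z_i,s).\tag{2}$$
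A potential is a *star potential* if it equals some $g_\ell$. Its *hub dimension* is the least possible dimension of $S$, which may be infinite.

When $g=g_\ell$, Eq. 1 becomes a pairwise problem on the star expansion:
$$\inf_{H,(s_e)}\ \sum_{v}f_v(h_v)+\sum_e\sum_{v\in e}\ell(h_v,s_e).\tag{3}$$
Asking only that Eqs. 1 and 3 have the same minimizers gives no more freedom. On one hyperedge with quadratic node potentials, it forces $g$ and $g_\ell$ to have the same proximal operator, so they differ by a constant (Moreau, 1965).

The hub may consist of many auxiliary nodes with any convex interaction among them. The restriction is that all members of a hyperedge are attached in the same way and interact only through the hub.

**Example 1 (Hyperedge potentials).** The last three examples have $F=1$.

- Clique Expansion (CE): $\sum_{i<j}\|z_i-z_j\|_2^2=\min_s\sum_iK\|z_i-s\|_2^2$.
- Total Variation (TV): $(\max_iz_i-\min_iz_i)^p$ with $p\ge1$. Take $s=(a,b)$, and let $\ell(x,s)=(b-a)^p/K$ if $a\le x\le b$ and $+\infty$ otherwise.
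- The sum of the $k$ largest features (Rockafellar & Uryasev, 2000):
$$\mathrm{top}_k(Z)=\min_{s\in\mathbb R}\ ks+\sum_i(z_i-s)_+.\tag{4}$$
- Lovász extensions of cardinality-based functions (LEC): $L_y(Z)=\langle y,\varsigma(Z)\rangle$, where $y_1\ge\dots\ge y_K$ and $\varsigma$ sorts in decreasing order. If $\sum_iy_i=0$, then $L_y\ge0$ and the powers $L_y^p$, $p\ge1$, are also potentials.

**Definition 3 (Distortion).** The *distortion* $D(g)$ of a potential $g\ge0$ is the infimum of all $D\ge1$ such that some star potential $g'$ satisfies $g\le g'\le Dg$.

With nonnegative node potentials, replacing $g$ by such a $g'$ gives a $D$-approximation to Eq. 1.

## 3 The Expressive Power of Convex Stars

Sec. 3.1 characterizes star potentials. Sec. 3.2 determines how far other potentials can be from them. Sec. 3.3 studies the hub dimension, and Sec. 3.4 compares the results with earlier work.

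### 3.1 Regrouping Is the Only Obstruction

For a map $J:[K]\to[K]$, put $Z_J=(z_{J(1)},\dots,z_{J(K)})$.

**Definition 4 (Regrouping).** A *regrouping* is a random map $J:[K]\to[K]$ with $\mathbb E|J^{-1}(j)|=1$ for every $j$. The *star envelope* of $g$ is
$$\hat g(Z)=\max_{J\text{ a regrouping}}\mathbb E\,g(Z_J).$$

For example, pool the nodes of several copies of a hyperedge, divide them into groups of size $K$, and choose one group uniformly. The identity is a regrouping, so $\hat g\ge g$. The following theorem is proved in Appendix A.1.

**Theorem 1.** *Let $g$ be a potential.*

*(a) For any set $S$ and any $\ell:\mathbb R^F\times S\to(-\infty,+\infty]$, convex or not, $g_\ell\ge g$ implies $g_\ell\ge\hat g$.*

*(b) $\hat g$ is the value of a convex star in which the infimum is always attained.*

*Hence $g$ is a star potential if and only if $\mathbb E\,g(Z_J)\le g(Z)$ for every $Z$ and every regrouping $J$. For $g\ge0$, we have $D(g)=\inf\{D\ge1:\hat g\le Dg\}$.*

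Thus convexity of the star costs nothing: a convex potential that has any representation as in Eq. 2 has a convex one.

**Remark on heterophily.** Taking $J$ to be a uniformly random constant map shows that every star potential satisfies $g(Z)\ge\frac1K\sum_jg(z_j,\dots,z_j)$. A star therefore never prefers a mixed hyperedge to the corresponding pure ones. This excludes the convex balancing potential $(\sum_iz_i)^2$, although its gradient needs only one message channel.

### 3.2 The Sharp Distortion of Star Expansions

We now consider potentials that penalize disagreement. A *norm potential of degree $p\ge1$* is $g=N^p$, where $N$ is a permutation-invariant seminorm on $(\mathbb R^F)^K$ that vanishes on constant tuples. The class contains CE, TV, and the powers of LEC for symmetric cut functions. Potentials of this kind with $p=2$ underlie the diffusions of Ameranis et al. (2023).

Let $D_p(K,F)$ be the supremum of $D(g)$ over all norm potentials of degree $p$.

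**Theorem 2.** *Let $K\ge16$ and $1\le F\le K$. Then*
$$\frac1{120}\cdot\frac{F\log K}{\log(F\log K)}\ \le\ D_1(K,F)\ \le\ 40\cdot\frac{F\log K}{\log(F\log K)},$$
*and for every $p>1$,*
$$\frac15\,F\lfloor K/2\rfloor^{p-1}\ \le\ D_p(K,F)\ \le\ \frac{4^{p+1}p}{p-1}\,FK^{p-1}.$$
*For $F>K$, the same bounds hold with $F$ replaced by $K$.*

The proof is in Appendix A.2. For the upper bound, we write every feature as a linear combination of the features in its hyperedge. We choose the coefficients so that the resulting matrix has small row sums and, in expectation, a small largest column sum after any regrouping. For the lower bound, we place features at many scales and let the regrouping concentrate on one scale.

**Degree one versus degree two.** On scalar features, every norm potential of degree one is within a factor $O(\log K/\log\log K)$ of a star. Squaring the potential raises the worst case to $\Theta(K)$.

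In degree two, the optimal order is already achieved by a clique expansion. Apply John's theorem (John, 1948) to $N$ modulo its kernel, a space of dimension at most $F(K-1)$. It gives a quadratic form $q$ with $N^2\le q\le F(K-1)N^2$. By uniqueness of the John ellipsoid, $q$ is permutation-invariant. It vanishes on constant tuples, so
$$q(Z)=\sum_{i<j}(z_i-z_j)^\top M(z_i-z_j)$$
for some $M\succeq0$. By Theorems 1(a) and 2, no choice of hubs and spoke potentials, even a nonconvex one, improves this worst-case guarantee by more than an absolute constant.

### 3.3 How Many Channels Does a Hub Need?

Call $k\in[K-1]$ a *breakpoint* of $y$ if $y_k>y_{k+1}$. Let $\nu(y)$ be the largest size of a set of breakpoints containing no two consecutive integers.

**Theorem 3.** *The hub dimension of $L_y$ is exactly $\nu(y)$.*

The upper bound is the threshold construction of Veldt et al. (2021). The new part is the lower bound against all convex stars. For general potentials, the hyperedge size does not bound the hub dimension.

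**Theorem 4.** *For $K=4$ and $F=1$, there is a nonnegative, Lipschitz, shift-invariant star potential whose hub dimension is infinite.*

Here shift invariance means that adding the same number to all features leaves the value unchanged. Finite hubs do suffice for approximation, and their dimension need not grow with $K$.

**Proposition 1.** *Let $g$ be a star potential that is $L$-Lipschitz in each $z_i$ for the Euclidean norm, and let $\varepsilon>0$. There are a set $P\subset\mathbb R^F$ with $|P|\le(1+4/\varepsilon)^F$ and a convex set $S\subset\mathbb R^P$ such that*
$$\ell(x,s)=\max_{y\in P}\big(\langle y,x\rangle-s_y\big)$$
*satisfies $g-\varepsilon LK\le g_\ell\le g$ whenever all features lie in the unit ball.*

These three results are proved in Appendices A.3–A.5.

### 3.4 Related Works: Graph Reductions and Concavity under Mixtures

Veldt et al. (2022) characterized the cardinality-based cut functions that reduce to graph cuts. Veldt et al. (2021) found the sparsest exact and approximate reductions built from their gadgets, and Liu et al. (2021) put quadratic penalties on such gadgets. These constructions are convex stars, as is the node–hyperedge term of Wang et al. (2023b). Li & Milenkovic (2017) bounded the distortion of clique expansions for submodular cuts. Those works concern cut functions or specified families of gadgets. Theorem 1 covers all convex invariant potentials, and our lower bounds do not restrict the form of the spoke potential.

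It is classical that a minimum expected loss is concave under mixtures of distributions (DeGroot, 1962). Theorem 1(a) is that observation for empirical distributions. In risk theory, optimized certainty equivalents (Ben-Tal & Teboulle, 2007) are stars with a scalar hub; Blier-Wong et al. (2026) give axioms for them. Acciaio & Svindland (2013) and Wang et al. (2020) relate ordinary convexity to concavity under mixtures. Similar properties of rearrangement-invariant norms appear in Montgomery-Smith & Semenov (1998). We have not found the jointly convex representation of Theorem 1(b), or the bounds on distortion and hub dimension, in this literature.

Our proofs use several known ideas. The duality in Appendix A.1 is a finite case of multi-marginal transport duality (Kellerer, 1984). Appendix A.2 uses the change of density of Lewis (1978), and summing weights over several rounds resembles the sensitivity bounds of Musco et al. (2022). The packing step in Appendix A.4 is in the spirit of Danzer & Grünbaum (1962).

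## 4 Results on Standard Potentials

Theorem 1 gives exact answers for two common families. The proof is in Appendix A.6.

**Proposition 2.** *Let $p\ge1$.*

*(a) For $K\ge4$, the potential $\sum_{i<j}\|z_i-z_j\|_2^p$ is a star potential if and only if $p\le2$.*

*(b) Let $y\ne0$ be nonincreasing with sum zero, and put $w(k)=y_1+\dots+y_k$. Let $\omega$ be the least concave function on $[0,K]$ with $\omega(k)\ge w(k)^p$ at the integers. Then*
$$D(L_y^p)=\max_{k\in[K-1]}\frac{\omega(k)}{w(k)^p}.$$
*In particular, $L_y^p$ is a star potential if and only if the sequence $w(k)^p$ is concave.*

Wang et al. (2023a) test ED-HNN on three potentials of degree two. Two of them, CE and TV, are stars with hubs of dimension at most one and two. The third is an LEC with $w(k)$ proportional to $\min\{k,K-k\}$. By Proposition 2, its distortion is exactly $\lfloor K/2\rfloor$. It is also the case they found hardest to learn, although our results concern energies and do not explain training error.

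## 5 Conclusion

A convex hypergraph diffusion is a graph diffusion on the star expansion exactly when its potential passes the regrouping test. For norm potentials, we determined the worst-case cost of failing this test in every degree and feature dimension. Two questions remain open. One is the worst-case distortion of homogeneous shift-invariant potentials with $g(-Z)\ne g(Z)$. The other is which star potentials have finite hub dimension.

## A Deferred Proofs

### A.1 Proof of Theorem 1

(a) For every $s\in S$ and every regrouping $J$,
$$\mathbb E\,g(Z_J)\le\mathbb E\sum_i\ell(z_{J(i)},s)=\sum_j\ell(z_j,s).$$
Maximize over $J$ and take the infimum over $s$.

(b) The number $\hat g(Z)$ is the value of the finite linear program
$$\max\Big\{\sum_J\pi_J\,g(Z_J):\ \pi\ge0,\ \ \sum_J\pi_J|J^{-1}(j)|=1\text{ for all }j\Big\}.$$
Indeed, summing the constraints gives $\sum_J\pi_J=1$. Call a pair $a=(Z^a,t^a)$ with $t^a\in\mathbb R^K$ a *certificate* if
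$$\sum_it^a_{J(i)}\ge g(Z^a_J)\quad\text{for all maps }J:[K]\to[K].\tag{5}$$
By linear programming duality,
$$\hat g(Z)=\min\Big\{\sum_jt_j:\ (Z,t)\text{ is a certificate}\Big\}.\tag{6}$$

Let $S$ be the set of finitely supported probability distributions on certificates. Define
$$\ell(x,s)=\min\Big\{\sum_{a,j}\lambda_{aj}t^a_j:\ \lambda\ge0,\ \ \sum_j\lambda_{aj}=s_a\text{ for all }a,\ \ \sum_{a,j}\lambda_{aj}z^a_j=x\Big\},$$
with value $+\infty$ if the program is infeasible. The feasible set is compact. The objective and constraints are linear in $(\lambda,x,s)$, so $\ell$ is jointly convex.

If $s$ is the point mass at $a$, then $\ell(z_j^a,s)\le t^a_j$. By Eq. 6, every $Z$ therefore has a hub of total cost at most $\hat g(Z)$.

It remains to show that $g_\ell\ge g$, because part (a) then gives $g_\ell\ge\hat g$. Fix $X=(x_1,\dots,x_K)$ and $s$ with all $\ell(x_i,s)$ finite, and let $\lambda^i$ attain $\ell(x_i,s)$. Draw one certificate $a$ from $s$. Given $a$, draw the indices $J(i)$ independently, with $\Pr[J(i)=j\mid a]=\lambda^i_{aj}/s_a$. Then $\mathbb E Z^a_J=X$. By Eq. 5 and Jensen's inequality,
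$$\sum_i\ell(x_i,s)=\mathbb E\sum_it^a_{J(i)}\ge\mathbb E\,g(Z^a_J)\ge g(X).$$
The final assertions of the theorem follow from (a) and (b). ∎

### A.2 Proof of Theorem 2

Let $N$ be a permutation-invariant seminorm that vanishes on constant tuples. We begin with two lemmas.

**Lemma 5.** *Suppose $\sum_iz_i=0$. If every row and column of $B\in\mathbb R^{K\times K}$ has $\ell_1$-norm at most $\lambda$, where $\lambda>0$, then $N(BZ)\le4\lambda N(Z)$.*

*Proof.* First let $B\ge0$, and put $Q=I-\frac1K\mathbf 1\mathbf 1^\top$. The matrix $QBQ$ has zero row and column sums, and its entries are at least $-2\lambda/K$. Hence
$$P=\tfrac1K\mathbf 1\mathbf 1^\top+\tfrac1{2\lambda}QBQ$$
is doubly stochastic. By Birkhoff's theorem, $P$ is a convex combination of permutation matrices, so $N(PZ)\le N(Z)$. Since $QZ=Z$ and $N$ vanishes on constant tuples,
$$N(BZ)=N(QBQZ)=2\lambda N(PZ)\le2\lambda N(Z).$$
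For general $B$, apply this to its positive and negative parts. ∎

**Lemma 6.** *Suppose $z_1,\dots,z_K$ span a space of dimension at most $F$, where $K\ge2$, and let $t>1$. There are $A\in\mathbb R^{K\times K}$ and $w\in[0,1]^K$ such that $AZ=Z$ and*
$$\sum_k|A_{jk}|\le t\sqrt F\ \text{ for all }j,\qquad|A_{jk}|\le w_j\ \text{ for all }j,k,\qquad\sum_jw_j\le F\lceil\log_tK\rceil.$$

*Proof.* We use the following theorem of Lewis (1978); see also Cohen & Peng (2015). If finitely many nonzero vectors $(z_j)_{j\in I}$ span a space $E$, there is an inner product on $E$ such that $\alpha_j=\|z_j\|$ and $u_j=z_j/\alpha_j$ satisfy
$$\sum_{j\in I}\alpha_j\langle x,u_j\rangle u_j=x\quad\text{for all }x\in E.\tag{7}$$

Taking traces gives $\sum_j\alpha_j=\dim E\le F$. Testing Eq. 7 on $u_k$ gives $\sum_j\alpha_j\langle u_j,u_k\rangle^2=1$, and in particular $\alpha_k\le1$.

Put $C_{jk}=\alpha_j\langle u_j,u_k\rangle$. Then $|C_{jk}|\le\alpha_j$, and Eq. 7 gives $z_j=\sum_{k\in I}C_{jk}z_k$. By Cauchy–Schwarz, each column of $C$ satisfies
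$$\sum_j|C_{jk}|\le\Big(\sum_j\alpha_j\Big)^{1/2}\Big(\sum_j\alpha_j\langle u_j,u_k\rangle^2\Big)^{1/2}\le\sqrt F.$$
So fewer than $|I|/t$ rows of $C$ have $\ell_1$-norm greater than $t\sqrt F$.

We build $A$ in rounds. If $z_j=0$, let row $j$ and $w_j$ be zero. Start with $I=\{j:z_j\ne0\}$. In each round, form $C$ for the current set $I$. For every row $j$ of $C$ with norm at most $t\sqrt F$, copy it into $A$ padded with zeros, set $w_j=\alpha_j$, and remove $j$ from $I$.

Each round adds at most $F$ to $\sum_jw_j$ and leaves fewer than $|I|/t$ indices. Thus $I$ is empty after $\lceil\log_tK\rceil$ rounds. ∎

**Upper bounds.** Subtracting the mean from all features changes neither $N(Z)$ nor $N(Z_J)$, so assume $\sum_iz_i=0$. Take $A$ and $w$ from Lemma 6, and let $J$ be a regrouping.

We have $Z_J=BZ$, where row $i$ of $B$ is row $J(i)$ of $A$. The rows of $B$ have $\ell_1$-norm at most $t\sqrt F$. Its columns have $\ell_1$-norm at most $W=\sum_iw_{J(i)}$. Moreover, $W\le K$ and $\mathbb EW=\sum_jw_j$. By Lemma 5,
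$$N(Z_J)\le4\max\{t\sqrt F,W\}\,N(Z).$$
Take $p$-th powers and expectations, and use $W^p\le K^{p-1}W$. Theorem 1 gives
$$D(N^p)\le4^p\Big((t\sqrt F)^p+K^{p-1}F\lceil\log_tK\rceil\Big).\tag{8}$$

For $p=1$, put $x=F\log K>2$ and $t=x^{1/4}$. Since $\log x\le4x^{1/4}$, we have $t\sqrt F\le x^{3/4}\le4x/\log x$. Since $\log x\le2\log K$, we also have
$$\lceil\log_tK\rceil\le1+\frac{4\log K}{\log x}\le\frac{6\log K}{\log x}.$$
So Eq. 8 gives $D(N)\le40x/\log x$.

For $p>1$, take $t=K^{(p-1)/(2p)}$. Then $(t\sqrt F)^p\le FK^{p-1}$ because $F\le K$. Also $1+\lceil\log_tK\rceil\le4p/(p-1)$. Eq. 8 gives the stated bound.

**Lower bounds.** Put $F'=\min\{F,\lfloor K/4\rfloor\}$, so $F'\ge F/5$. For $k\le K/2$, let $T_k(u)$ be the sum of the $k$ largest entries of $u\in\mathbb R^K$ minus the sum of its $k$ smallest entries. This is a permutation-invariant seminorm that vanishes on constants. Write $Z^f$ for column $f$ of $Z$, and $e_f$ for the $f$-th standard basis vector.

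In both constructions, we specify how often each nonzero node is used, with expectation one. We fill the remaining positions with uniformly random zero nodes. The zero nodes then have equal expected multiplicities. These also equal one, because all multiplicities sum to $K$. So the resulting map is a regrouping.

*The case $p>1$.* Let $k=\lfloor K/2\rfloor$ and $N(Z)=\max_{f\le F'}T_k(Z^f)$. Take $Z=(e_1,\dots,e_{F'},0,\dots,0)$, so that $N(Z)=1$. Choose $F'$ disjoint events of probability $1/k$. On the $f$-th event, use $k$ copies of $e_f$ and no other nonzero node. Outside these events, use only zero nodes. Then $\mathbb E N(Z_J)^p=F'k^{p-1}$, and Theorem 1 gives the bound.

*The case $p=1$.* Let $n\ge1$ be the largest integer with $(4nF')^n\le K$. Put $M=nF'$ and $q=4M$. For $0\le r<n$, put $k_r=Mq^r$, so that $k_r\le K/4$. Define
$$N(Z)=\max_{f\le F',\ 0\le r<n}2^{-r}\,T_{k_r}(Z^f).$$
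For each of the $M$ pairs $(f,r)$, take a group of $q^r$ nodes with feature $(2/q)^re_f$. This uses at most $K/4$ nodes. Give all other nodes feature zero.

In column $f$, the entries at levels at most $r$ sum to less than $2^{r+1}$, and every other entry is at most $(2/q)^{r+1}$. Therefore
$$T_{k_r}(Z^f)\le2^{r+1}+k_r(2/q)^{r+1}\le3\cdot2^r,$$
so $0<N(Z)\le3$.

Now choose one group $(f,r)$ uniformly. Use each of its members $M$ times, and use no other nonzero node. Column $f$ of $Z_J$ has $k_r$ entries equal to $(2/q)^r$ and is otherwise zero. Hence $N(Z_J)\ge M$, and $D(N)\ge M/3$.

It remains to estimate $n$. Since $4^n\le K$, we have $n\le\log K$, so $4(n+1)F'\le8x$. By maximality of $n$,
$$\log K<(n+1)\log(8x)\le8n\log x.$$
Thus $D(N)\ge nF'/3\ge x/(120\log x)$.

Finally, suppose $F>K$. The features span at most $K$ dimensions, so the upper bounds hold with $K$ in place of $F$. The lower bounds follow by ignoring the extra coordinates. ∎

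### A.3 Proof of Theorem 3

**Upper bound.** Write $z_{(1)}\ge\dots\ge z_{(K)}$ for the sorted features. We have
$$L_y(Z)=y_K\sum_iz_i+\sum_{k<K}(y_k-y_{k+1})\,\mathrm{top}_k(Z).$$
The minimum in Eq. 4 is attained at every $s\in[z_{(k+1)},z_{(k)}]$. Breakpoints $k$ and $k+1$ have the common minimizer $z_{(k+1)}$, so they can share one hub coordinate. A maximal run of $r$ consecutive breakpoints then uses $\lceil r/2\rceil$ coordinates. The total over all runs is $\nu=\nu(y)$.

**Lower bound.** Suppose $\nu\ge1$ and $L_y=g_\ell$ with $\dim S<\nu$. Choose pairwise nonconsecutive breakpoints $k_1<\dots<k_\nu$. Let $C$ be the cone of nonincreasing vectors with $z_k=z_{k+1}$ for each chosen $k$. On $C$, the potential is the linear function $\langle y,\cdot\rangle$.

The map $\tau(Z)=(z_{k_1},\dots,z_{k_\nu})$ sends $C$ onto the nonincreasing vectors in $\mathbb R^\nu$. Fix $Z^0,\dots,Z^\nu\in C$ with affinely independent images. There is $\gamma>0$ such that the convex hulls of any two disjoint nonempty sets of these images are at $\ell_\infty$-distance at least $\gamma$.

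Let $\delta>0$, and choose hubs $s^0,\dots,s^\nu$ that attain the infimum in Eq. 2 within $\delta$ for $Z^0,\dots,Z^\nu$. By Radon's theorem, some $s$ is a convex combination of each of two disjoint subfamilies of these hubs. Let $X,X'\in C$ be the corresponding combinations of the $Z^j$. Joint convexity of $\ell$ and linearity of $L_y$ on $C$ give
$$\sum_i\ell(x_i,s)+\sum_i\ell(x'_i,s)\le\langle y,X\rangle+\langle y,X'\rangle+2\delta.\tag{9}$$

After possibly interchanging $X$ and $X'$, some chosen $k$ satisfies $x'_{k+1}-x_k=x'_k-x_k\ge\gamma$. Exchange the entries $x_k$ and $x'_{k+1}$, and call the new vectors $Y$ and $Y'$. This leaves the left side of Eq. 9 unchanged, so that side is at least $L_y(Y)+L_y(Y')$. By the rearrangement inequality,
$$L_y(Y)+L_y(Y')\ge\langle y,Y\rangle+\langle y,Y'\rangle\ge\langle y,X\rangle+\langle y,X'\rangle+(y_k-y_{k+1})\gamma.$$
This contradicts Eq. 9 when $\delta$ is small enough. ∎

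### A.4 Proof of Theorem 4

**The potential.** Consider the affine functions $\langle y,Z\rangle-c$ in the following table, where $\theta$ ranges over $(0,1]$.

| | $y$ | $c$ |
|---|---|---|
| (i) | $(0,0,-1,1)$ | $0$ |
| (ii) | $(1+4\theta)(-1,-1,1,1)$ | $8\theta+4\theta^2$ |
| (iii) | $(-1-3\theta^2,\ -1-3\theta^2,\ 1-6\theta+6\theta^2,\ 1+6\theta)$ | $9\theta^2$ |

Let $g_0$ be the supremum of these functions and all their coordinate permutations. The vectors $y$ are bounded and have sum zero, so $g_0$ is a Lipschitz, shift-invariant potential. It is nonnegative by (i). Its envelope $g=\hat g_0$ inherits these properties, and is a star potential by Theorem 1.

**Step 1: an upper bound on $g$.** We claim that for every $\eta\in(0,1]$,
$$g(-1,0,0,\eta)\le1+\eta+2\eta^2.\tag{10}$$
By Eq. 6, it suffices to show that $Z=(-1,0,0,\eta)$ and $t=(1+\eta^2,0,0,\eta+\eta^2)$ form a certificate for $g_0$. Put
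$$v(b)=\max_j(bz_j-t_j)=\max\{0,\ -b-1-\eta^2,\ \eta(b-1)-\eta^2\}.$$
Eq. 5 holds if $\sum_iv(y_i)\le c$ for each row of the table. The function $v$ vanishes on $[-1,1]$, which settles (i).

For (ii), the sum is $2(4\theta-\eta^2)_++2(4\theta\eta-\eta^2)_+$. Each term is at most $8\theta$. If both are positive, their sum is $8\theta+8\theta\eta-4\eta^2\le8\theta+4\theta^2$.

For (iii), the third entry of $y$ lies in $[-1,1]$, so the sum is $2(3\theta^2-\eta^2)_++(6\theta\eta-\eta^2)_+$. Each term is at most $9\theta^2$. If both are positive, their sum is $6\theta^2+6\theta\eta-3\eta^2\le9\theta^2$. This proves Eq. 10.

**Step 2: nearly optimal hubs.** Suppose $g=g_\ell$ with $\dim S=m<\infty$. Fix an integer $n>21^m$ and a number $0<\delta<4^{-n}/80$. For each $\theta\in\{2^{-1},\dots,2^{-n}\}$, choose a hub $s_\theta$ that is within $\delta$ of optimal for $(-1,0,0,\theta)$. Define the finite numbers
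$$A_\theta=\ell(-1,s_\theta)-1,\qquad U_\theta=\ell(0,s_\theta),\qquad B_\theta=\ell(\theta,s_\theta)-\theta.$$
By Eq. 10,
$$A_\theta+2U_\theta+B_\theta\le2\theta^2+\delta.\tag{11}$$
We also have $g_\ell\ge g_0$. Apply (i) at $(0,0,0,0)$ and $(0,0,0,\theta)$, apply (ii) at $(-1,-1,\theta,\theta)$, and apply (iii) at $(-1,-1,0,\theta)$. This gives
$$U_\theta\ge0,\qquad3U_\theta+B_\theta\ge0,\qquad A_\theta+B_\theta\ge2\theta^2,\qquad2A_\theta+U_\theta+B_\theta\ge3\theta^2.$$
Subtracting the third inequality from Eq. 11 bounds $U_\theta$. Subtracting the second from Eq. 11 then bounds $A_\theta$. Subtracting the fourth from twice Eq. 11 bounds $B_\theta$. We obtain
$$U_\theta\le\delta,\qquad A_\theta\le2\theta^2+2\delta,\qquad B_\theta\le\theta^2+2\delta.\tag{12}$$

**Step 3: two hubs are close.** Let $C$ be the convex hull of the $n$ hubs. By convexity, $\ell(0,\cdot)\le\delta$ on $C$.

The set $C-C$ is the unit ball of a norm on a space of dimension at most $m$, and the hubs have pairwise distances at most $1$ in this norm. Put $\varepsilon=1/10$. By comparing volumes, a unit ball contains at most $(1+2/\varepsilon)^m=21^m$ points at pairwise distances greater than $\varepsilon$. Hence there are indices $\theta'\le\theta/2$ and points $u,u'\in C$ such that
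$$s:=\frac{s_\theta+\varepsilon u}{1+\varepsilon}=\frac{s_{\theta'}+\varepsilon u'}{1+\varepsilon}\in C.$$
Joint convexity, applied to each expression for $s$, gives
$$(1+\varepsilon)\,\ell\Big(\frac{\theta}{1+\varepsilon},s\Big)\le\theta+B_\theta+\varepsilon\delta,\qquad(1+\varepsilon)\,\ell\Big(\frac{-1}{1+\varepsilon},s\Big)\le1+A_{\theta'}+\varepsilon\delta.$$
Let $X=(-1,-1,0,\theta)/(1+\varepsilon)$. Using the hub $s$ and Eq. 12,
$$(1+\varepsilon)g(X)\le2+\theta+4\theta'^2+\theta^2+8\delta\le2+\theta+2\theta^2+8\delta.$$
On the other hand, (iii) gives
$$(1+\varepsilon)g(X)\ge2+\theta+12\theta^2-9(1+\varepsilon)\theta^2=2+\theta+2.1\,\theta^2.$$
So $\theta^2\le80\delta<4^{-n}$, which contradicts $\theta\ge2^{-n}$. ∎

### A.5 Proof of Proposition 1

Let $P$ be an $(\varepsilon L/2)$-net of the ball of radius $L$, with $|P|\le(1+4/\varepsilon)^F$. For each certificate $a$ for $g$ whose features lie in the unit ball, define $s^a\in\mathbb R^P$ by
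$$s^a_y=\max_j\big(\langle y,z_j^a\rangle-t_j^a\big).$$
Let $S$ be the convex hull of these vectors. Then $\ell(z^a_j,s^a)\le t^a_j$. By Eq. 6, $g_\ell\le\hat g=g$ on tuples with features in the unit ball.

Conversely, let $X$ be such a tuple, and let $(q_1,\dots,q_K)$ be a subgradient of $g$ at $X$. Then $\|q_i\|_2\le L$, so we can choose $y_i\in P$ within $\varepsilon L/2$ of $q_i$. For a certificate $a$ as above, let $J(i)$ attain the maximum defining $s^a_{y_i}$. By Eq. 5 and the subgradient inequality,
$$\begin{aligned}\sum_i\big(\langle y_i,x_i\rangle-s^a_{y_i}\big)&\ge g(Z^a_J)+\sum_i\langle y_i,x_i-z^a_{J(i)}\rangle\\&\ge g(X)+\sum_i\langle y_i-q_i,\ x_i-z^a_{J(i)}\rangle\ \ge\ g(X)-\varepsilon LK.\end{aligned}$$
The left side is affine in $s^a$, and the $y_i$ do not depend on $a$. So the bound holds throughout $S$, and $g_\ell(X)\ge g(X)-\varepsilon LK$. ∎

### A.6 Proof of Proposition 2

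(a) Put $q(\xi)=\sum_{j<k}\xi_j\xi_k\|z_j-z_k\|_2^p$ and $m_j=|J^{-1}(j)|$. Then $g(Z_J)=q(m)$. Since $\mathbb Em=\mathbf 1$,
$$\mathbb E\,g(Z_J)-g(Z)=\mathbb E\,q(m-\mathbf 1).$$
For $0<p\le2$, Schoenberg (1938) proved that $q(\xi)\le0$ whenever $\sum_j\xi_j=0$. So $g$ is a star potential by Theorem 1.

For $p>2$, put the first four features at $-1,0,0,1$ on a line. Let $m-\mathbf 1=\pm(1,-1,-1,1,0,\dots,0)$ with equal probabilities. Then $q(m-\mathbf 1)=2^p-4>0$, so $g$ is not a star potential.

(b) Write $\Delta$ for the stated maximum, and let $n_Z(u)=|\{i:z_i>u\}|$. Summation by parts gives
$$L_y(Z)=\int_{\mathbb R}w(n_Z(u))\,du.$$
Every regrouping satisfies $\mathbb E\,n_{Z_J}(u)=n_Z(u)$. Also $\omega(0)=\omega(K)=0$. Minkowski's integral inequality and Jensen's inequality give
$$\big(\mathbb E L_y(Z_J)^p\big)^{1/p}\le\int\big(\mathbb E\,w(n_{Z_J}(u))^p\big)^{1/p}du\le\int\omega(n_Z(u))^{1/p}du\le\Delta^{1/p}L_y(Z).$$
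Thus the star envelope of $L_y^p$ is at most $\Delta L_y^p$.

For the reverse bound, let $k$ attain $\Delta$, and let $Z$ have $k$ ones and $K-k$ zeros. By the definition of $\omega$, there is a random $M\in\{0,\dots,K\}$ with $\mathbb EM=k$ and $\mathbb E\,w(M)^p=\omega(k)$. Draw $M$ indices uniformly from the ones and $K-M$ uniformly from the zeros, with replacement. This is a regrouping, and
$$\mathbb E L_y(Z_J)^p=\omega(k)=\Delta L_y(Z)^p.$$
Theorem 1 gives $D(L_y^p)=\Delta$, and shows that $L_y^p$ is a star potential exactly when $\Delta=1$. ∎
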